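# Sharp Column-Read Complexity of Penalized Huber Loss Regression and Quantile Regression with Gaussian Design and Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times an algorithm must read a column of an $n\times p$ design matrix to compute the elastic-net penalized Huber, quantile or least squares estimator. The design has i.i.d. Gaussian entries, $p$ is proportional to $n$, and the coefficients and errors are i.i.d. under mild conditions. The algorithm may choose every column adaptively and compute without limit, but it keeps only $o(np)$ bits between reads. Let first $n\to\infty$ and then the accuracy $\nu\to0$. The optimal number of reads is asymptotic to $(2\rho n/\theta)\log(1/\nu)$, except for lasso penalized quantile regression, where it is asymptotic to $\rho n/(\chi\nu)$. Here $\rho n$ is the active set size given by the limiting law of the estimator, and $\theta,\chi$ are explicit. A cyclic coordinate algorithm with one screening step, tuned to the data distribution, attains both constants. In this model, therefore, no greedy order, screening rule or matrix-free Newton method does better to first order.

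## 1. Introduction

We study the model $y_i=x_i^\top\beta^*+\varepsilon_i$, $1\le i\le n$, with $n\times p$ design matrix $X$, and the estimator
$$\widehat\beta\in\arg\min_\beta F(\beta),\qquad F(\beta)=\sum_i\ell(y_i-x_i^\top\beta)+\lambda\sum_jP(\beta_j).\tag{1.1}$$
Here $\lambda>0$, and $P(t)=\alpha|t|+(1-\alpha)t^2/2$ with $0<\alpha\le1$. The loss is
$$\ell(t)=\max_{u\in\mathcal U}\{ut-\gamma(u-q)^2/2\},\qquad \mathcal U=[q-1,q+1],\quad\gamma\ge0,\quad|q|<1.\tag{1.2}$$
For $q=0$ and $\gamma>0$ this is the Huber loss. For $q=2\tau-1$ it is twice the quantile loss when $\gamma=0$, and a Huber approximation to that loss when $\gamma>0$. We also allow the squared loss, given by $\mathcal U=\mathbb R$, $q=0$, $\gamma=1$.

Standard software for (1.1) works with one column of $X$ at a time (Friedman et al., 2010). For the robust losses, Yi and Huang (2017) proposed semismooth Newton coordinate descent (SNCD). They visit the columns cyclically and skip most of them by an adaptive form of the strong rule (Tibshirani et al., 2012). They give up the superlinear rate of Newton's method to avoid forming large matrices, and they observe that the running time rises as $\gamma\to0$. This leaves a basic question. How much of the cost comes from these design choices, and how much must every algorithm with small memory pay?

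The lower bounds known to us restrict access to the data in ways that exclude such software. Oracle bounds show the algorithm only gradients, proximal points or matrix-vector products (Woodworth and Srebro, 2016; Braverman et al., 2020; Dereziński et al., 2026). Celentano et al. (2020) found the optimal statistical error of first order methods for Gaussian designs, again using products with the whole matrix. Memory lower bounds for regression treat data that arrive in a stream (Dagan et al., 2019; Sharan et al., 2019). A screening or greedy method sees entire columns, and it uses what it has seen to decide what to read next.

In this paper we answer the question for i.i.d. Gaussian designs with $p$ proportional to $n$, and for all algorithms with $o(np)$ bits of memory. We obtain the exact leading constant in the number of column reads, as $n\to\infty$ and then the accuracy tends to zero. The main contribution is the lower bound, which permits fully adaptive access. Its proof starts from the division of a computation into stages that is used for branching programs (Beame et al., 2001), and it has the inductive form of round elimination (Nisan and Wigderson, 1993). The new step handles the dependence created by overlapping, data-dependent stages without losing a constant factor.

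The matching algorithm is a screened form of approximate message passing (AMP; Donoho et al., 2009). Sequential forms of AMP were studied by Manoel et al. (2015), Çakmak et al. (2022) and Rossetti et al. (2024).

Section 2 states the main result. Sections 3 and 4 give the algorithm and the lower bound, and Section 5 discusses limitations. Proofs are collected in the appendices.

## 2. Column-Read Complexity of Penalized Regression

### 2.1 Background on Proportional Asymptotics

The following assumption is in force throughout.

**Assumption A.** We have $p/n\to\delta\in(0,\infty)$, and $X,\beta^*,\varepsilon$ are independent. The entries of $X$ are i.i.d. $N(0,1/n)$. The $\beta_j^*$ are i.i.d. with a finite fourth moment. The $\varepsilon_i$ are i.i.d. with finite variance and a density of bounded variation. These two laws, the loss, $\lambda$ and $\alpha$ do not depend on $n$.

For vectors of any length put $\langle v,v'\rangle=v^\top v'/n$ and $|v|^2=\langle v,v\rangle$. Distances refer to this norm. "W.h.p." means with probability tending to one as $n\to\infty$.

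Let $Z$ be an independent standard Gaussian variable. For positive $\sigma,\omega,c,d$ define
$$R=\varepsilon_1+\sigma Z,\qquad H=c\beta_1^*+\omega Z,$$
$$\psi(r)=\operatorname{proj}_{\mathcal U}\frac{r+\gamma q}{\gamma+d},\qquad \eta(h)=\frac{\operatorname{sgn}(h)(|h|-\lambda\alpha)_+}{c+\lambda(1-\alpha)}.$$
The usual asymptotic equations for $\widehat\beta$ (Donoho and Montanari, 2016; Thrampoulidis et al., 2018) are
$$\omega^2=\mathbb E\psi(R)^2,\quad c=\mathbb E\psi'(R),\quad\sigma^2=\delta\,\mathbb E\{\eta(H)-\beta_1^*\}^2,\quad d=\delta\,\mathbb E\eta'(H).\tag{2.1}$$
Bellec and Koriyama (2023) study the solvability of such systems. We include a proof for our family.

**Lemma 2.1.** *The system (2.1) has a positive solution.*

Fix a solution. By Lemma A.1, the minimizers of $F$ are within $o_P(1)$ of each other, and their empirical law tends to that of $\eta(H)$. Put
$$\rho=\delta\,\mathbb P(|H|>\lambda\alpha),\qquad\kappa=\frac d{d+\gamma}\cdot\frac c{c+\lambda(1-\alpha)}.$$
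Thus $\kappa=1$ exactly for lasso penalized quantile regression ($\gamma=0$, $\alpha=1$). A related criticality of the unpenalized quantile loss appears in work on cross-validation by Pintelas (2027).

Let $\psi_a(r)=\mathbb E\psi(r+\sqrt aZ)$ and $\eta_b(h)=\mathbb E\eta(h+\sqrt bZ)$. Let $R_a=\varepsilon_1+\sqrt{\sigma^2-a}\,Z$ and $H_b=c\beta_1^*+\sqrt{\omega^2-b}\,Z$. For $a\le\sigma^2$ and $b\le\omega^2$ define
$$\Psi(a)=\mathbb E\psi(R)^2-\mathbb E\psi_a(R_a)^2,\qquad\Phi(b)=\delta\{\mathbb E\eta(H)^2-\mathbb E\eta_b(H_b)^2\}.$$
These are the errors in predicting the score and the coefficients when a Gaussian component of variance $a$ or $b$ is unknown. For larger arguments put $\Psi(a)=a\Psi(\sigma^2)/\sigma^2$ and $\Phi(b)=b\Phi(\omega^2)/\omega^2$. Let $f=\Phi\circ\Psi$.

**Lemma 2.2.** *The functions $\Psi,\Phi$ are increasing, and continuously differentiable near $0$. We have $f'(0)=\kappa$ and $0<f(a)<a$ for $a>0$. If $\kappa=1$, then $f(a)=a-\chi a^{3/2}+o(a^{3/2})$, where*
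$$\chi=\frac2{3\sqrt\pi\,\rho}\Big(\phi_R+\delta\phi_H\sqrt{c/d}\Big).$$
*Here $\phi_R$ is the sum of the density of $R$ at $d(q\pm1)$, and $\phi_H$ is the sum of the density of $H$ at $\pm\lambda$.*

### 2.2 Main Result

**Definition 2.1.** A *column algorithm* has a memory of $S$ bits and free access to $y$, a step counter and random numbers. At each step it chooses an index $j$, reads the column $X_j$ exactly, and rewrites its memory. At the end it outputs $\widetilde\beta\in\mathbb R^p$. The choices, updates and output are arbitrary measurable functions of the available information.

When $\kappa<1$, let $\theta>0$ solve $\kappa(e^\theta-1)=\theta$. Define
$$T_\nu=\begin{cases}(2\rho/\theta)\log(1/\nu),&\kappa<1,\\ \rho/(\chi\nu),&\kappa=1.\end{cases}$$

**Theorem 2.3.** *Suppose Assumption A holds, and let $0<\iota<1$. The following statements hold for every sufficiently small fixed $\nu>0$.*

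1. *Every sequence of column algorithms with $S=o(np)$ and at most $(1-\iota)T_\nu n$ reads has $|\widetilde\beta-\widehat\beta|>\nu$ w.h.p.*
2. *Some sequence of column algorithms, depending on the laws in Assumption A, has $S=O(n\log n)$, makes at most $(1+\iota)T_\nu n$ reads, and has $|\widetilde\beta-\widehat\beta|\le\nu$ w.h.p.*

### 2.3 Comparison with Existing Algorithms

- Part 1 covers finite-precision SNCD with warm starts and any screening rule. It also covers greedy, randomized and accelerated coordinate methods, ADMM and Newton-CG, whenever they store $o(np)$ bits. With unrestricted memory, $p$ reads suffice.
- When $\kappa<1$, linear convergence is the best possible in this class. The squared error falls at best by the factor $e^{-\theta}$ per $\rho n$ reads, to first order in the exponent.
- When $\alpha=1$, we have $\kappa=\rho/\mathbb P\{\psi'(R)>0\}$. For the Huber loss this is the ratio of active coefficients to residuals in the quadratic zone, under the limiting law. Moreover $\theta\le2\log(1/\kappa)\le2\gamma/d$. At $\gamma=0$ the rate is no longer linear.

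## 3. A Screened Coordinate Descent Algorithm

### 3.1 Description

Split the columns into $K$ blocks of equal size, up to rounding. Each *turn* visits one block, in cyclic order, and $K$ turns form a *sweep*. A fixed number of preliminary passes, described in Appendix B, produces $\beta^0$, a vector $u^0$ and a constant $a_0\in(0,\sigma^2]$. Set $\beta=\beta^0$ and $r=y-X\beta^0+du^0$. For $k\le0$ set $u^k=u^0$ and $e_k=a_0$. For $k\ge1$ define the schedule
$$b_k=\Psi(a_{k-1}),\qquad e_k=\Phi(b_k),\qquad a_k=\frac1K\sum_{i=0}^{K-1}e_{k-i}.\tag{3.1}$$
Turn $k$ has three steps.

1. Set $u^k=\psi_{a_{k-1}}(r)$.
2. For each $j$ in the block, read $X_j$ and set $h_j=c\beta_j+X_j^\top u^k$. Then update $r\leftarrow r-X_j\{\eta_{b_k}(h_j)-\beta_j\}$ and $\beta_j\leftarrow\eta_{b_k}(h_j)$.
3. Update $r\leftarrow r+(d/K)(u^k-u^{k-K})$.

Fix a margin $\zeta\in(0,\lambda\alpha)$ and a number $M$ of sweeps. In sweep $\lceil M^{3/4}\rceil$, record the eligible set $E=\{j:|h_j|>\lambda\alpha-\zeta\}$. In the next sweep, use $0$ in place of $\eta_{b_k}(h_j)$ for $j\notin E$. After that, skip these columns.

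### 3.2 Convergence

**Theorem 3.1.** *Suppose Assumption A holds, and fix $K$ and $\zeta$. For each large fixed $M$, the algorithm can be run with $O(n\log n)$ bits. W.h.p. it makes at most $nM\{\delta\,\mathbb P(|H|>\lambda\alpha-\zeta)+o(1)\}$ reads, and*
$$|\beta-\widehat\beta|^2\le\begin{cases}\exp\{-\theta_KM+o(M)\},&\kappa<1,\\ \{1+o(1)\}\{(K+1)/(K\chi M)\}^2,&\kappa=1.\end{cases}$$
*Here the $o(\cdot)$ terms refer to $M\to\infty$, and $\theta_K$ solves $\kappa K^{-1}\sum_{i=1}^Ke^{\theta_Ki/K}=1$.*

Since $\theta_K\to\theta$, part 2 of Theorem 2.3 follows by taking $K$ large and $\zeta$ small, and halting if the budget is exceeded.

## 4. Lower Bound for Adaptive Algorithms

Measure time in units of $n$ reads. Suppose that at time $s$ the score vector has an unpredictable part of squared norm $b(s)$. A column last read at time $s-x$ has an unknown inner product with the part that was unpredictable then. At most $xn$ columns can have been read since that time. So many active coefficients are uncertain, and their uncertainty passes back into the score. The next theorem makes this precise.

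**Theorem 4.1.** *Suppose Assumption A holds. For every $\rho'\in(0,\rho)$ there is $g_0>0$ with the following property. Let $g:[0,\infty)\to(0,g_0]$ be continuous and nonincreasing, put $b=\Psi\circ g$, and suppose*
$$g(s)\le\Phi(b(s))+\frac{\Phi'(0)}\rho\int_0^{\rho'}\{b(s-x)-b(s)\}\,dx\qquad(s\ge\delta).\tag{4.1}$$
*Then, for fixed $T$, every sequence of column algorithms with $S=o(np)$ and at most $Tn$ reads satisfies $|\widetilde\beta-\widehat\beta|^2\ge g(T+3\delta)-o_P(1)$.*

Part 1 of Theorem 2.3 follows from two choices of $g$.

If $\kappa<1$, take $g(s)=e^{-\vartheta(s+s_0)}$ with $\vartheta>\theta/\rho$. As $s_0\to\infty$, the ratio of the right side of (4.1) to the left side tends uniformly to
$$\kappa\Big\{1+\rho^{-1}\int_0^{\rho'}(e^{\vartheta x}-1)\,dx\Big\}.$$
This exceeds one when $\rho'$ is close to $\rho$.

If $\kappa=1$, take $g(s)=\vartheta^2/(s+s_0)^2$ with $\vartheta<\rho/\chi$. By Lemma 2.2, the right side minus the left side is
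$$\vartheta^2\{\rho'^2/\rho-\chi\vartheta+o(1)\}(s+s_0)^{-3}.$$
This is positive when $\rho'$ is close to $\rho$ and $s_0$ is large.

In both cases $\vartheta$ can be arbitrarily close to its threshold, which gives the constant in $T_\nu$.

## 5. Discussions

Under Assumption A and subquadratic memory, cyclic order with a single screening step is optimal to first order once the coordinate update is chosen correctly. Adaptive access cannot remove the gap between lasso penalized quantile regression and its Huber approximation.

The result has several limits. The design is i.i.d. Gaussian, there is no intercept, and $n$ tends to infinity before $\nu$ tends to zero. We count whole columns, so methods that save work by reading parts of columns may have a smaller arithmetic cost. The optimal algorithm uses constants that depend on the laws of $\beta_1^*$ and $\varepsilon_1$. We have not determined the constant achieved by SNCD itself.

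# Appendices

## A. Background on State Evolution and Properties of the Estimator

We use the fact that $\|X\|\le2+\sqrt\delta$ w.h.p., and three known results.

**Transport inequality** (Talagrand, 1996). A law with relative entropy $h$ with respect to a standard Gaussian law can be coupled with it at mean squared Euclidean distance at most $2h$.

**Gordon's inequality** (in the form of Thrampoulidis et al., 2015). Let $w,u$ range over compact sets, let $\phi$ be continuous, and let $z,z'$ be independent standard Gaussian vectors. Then
$$\mathbb P\{\min_w\max_u[\phi(w,u)-\langle u,Xw\rangle]<t\}\le2\,\mathbb P\{\min_w\max_u[\phi(w,u)+|w|\langle z',u\rangle-|u|\langle z,w\rangle]\le t\}.$$

**State evolution** (Bayati and Montanari, 2011; in this generality, Yang, 2020). Consider a fixed finite computation that starts from $\beta^*$, $\varepsilon$ and independent Gaussian vectors. Each step multiplies a vector by $X$ or $X^\top$, or applies a Lipschitz function coordinatewise. The function may depend on which of finitely many equal blocks contains the coordinate. Then the joint empirical laws of the $n$-vectors and of the $p$-vectors converge in probability in the Wasserstein metric $W_2$. Denoting limit variables by the same letters,
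$$Xw=\mathcal G(w)+\delta\sum_u\mathbb E\Big[\frac{\partial w}{\partial\mathcal H(u)}\Big]u,\qquad X^\top u=\mathcal H(u)+\sum_w\mathbb E\Big[\frac{\partial u}{\partial\mathcal G(w)}\Big]w.\tag{A.1}$$
The sums, called *corrections*, run over the vectors multiplied earlier by $X^\top$ and by $X$, respectively. The families $\mathcal G,\mathcal H$ are centered Gaussian and independent of the inputs, with covariances $\lim\langle w,w'\rangle$ and $\lim\langle u,u'\rangle$. Independent copies of $X$ may be used too, each with its own independent families. (Yang takes Gaussian inputs. Ours follow by $L^2$ approximation, since every step is Lipschitz.)

### Proof of Lemma 2.1

Given $(\sigma,d)$, define $\omega,c$ by the first two equations of (2.1). Call the right sides of the other two $\widetilde\sigma^2$ and $\widetilde d$. Put $U=\psi(R)$ and $W=\eta(H)-\beta_1^*$, and let $\ell^*$ be the convex conjugate of $\ell$. The definitions and Gaussian integration by parts give
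$$R-dU\in\partial\ell^*(U),\quad\omega Z-cW\in\lambda\partial P(\beta_1^*+W),\quad\mathbb E[UZ]=c\sigma,\quad\delta\mathbb E[WZ]=\widetilde d\omega.\tag{A.2}$$

Restrict $\sigma$ to $[1/m,m]$. As $d\to0$, $\omega$ is bounded below and $c$ is bounded above, so $\widetilde d>d$. As $d\to\infty$, we have $\omega,c\to0$ and $cd\to1$, so $\widetilde d/d\to0$. Apply Brouwer's theorem to the map $(\sigma,d)\mapsto(\widetilde\sigma,\widetilde d)$, clipped to a rectangle. It gives a point with $\widetilde d=d$ that either solves (2.1), or has $\widetilde\sigma\ge\sigma=m$, or has $\widetilde\sigma\le\sigma=1/m$. We exclude the last two cases as $m\to\infty$.

Suppose $\widetilde\sigma\ge\sigma\to\infty$. Adding the two subgradient inequalities from (A.2) gives
$$\mathbb E\ell^*(U)-\ell^*(0)+\delta\lambda\mathbb E\{P(\eta(H))-P(\beta_1^*)\}\le\mathbb E[U\varepsilon_1]+c(\sigma^2-\widetilde\sigma^2).$$
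Hence $\omega$ and $\mathbb EP(\eta(H))$ are bounded. This is impossible if $\alpha<1$. If $\alpha=1$, then $c\le\omega/\sigma\to0$ and $\mathbb E(|H|-\lambda)_+=c\,\mathbb E|\eta(H)|\to0$, so $\omega\to0$. It follows that $c(\gamma+d)=\mathbb P(U\in\operatorname{int}\mathcal U)\to1$. This contradicts $cd=\delta\mathbb P(|H|>\lambda)\to0$.

Suppose $\widetilde\sigma\le\sigma\to0$. Then $d\omega\le\sqrt\delta\,\widetilde\sigma\to0$. Since $|d\psi(r)|$ is nondecreasing in $d$ and $\varepsilon_1$ has no atoms, $d\to0$. Thus $U\to\ell'(\varepsilon_1)$ in $L^2$, so $\omega\to\omega_0>0$ and $c\sigma\to0$. Both $W$ and $cW$ tend to zero in $L^2$. Now (A.2) gives $|\omega_0Z-\lambda(1-\alpha)\beta_1^*|\le\lambda\alpha$ almost surely, which is false. ∎

### Proof of Lemma 2.2

Hermite expansion in $Z$ gives $\Psi(a)=\sum_{k\ge1}\mathsf p_k\{1-(1-a/\sigma^2)^k\}$ on $[0,\sigma^2]$, with $\mathsf p_k\ge0$. It also gives $\Psi'(a)=\mathbb E\psi_a'(R_a)^2$. The analogous formulas hold for $\Phi$, which is strictly concave on $[0,\omega^2]$ because $\eta$ is not affine. We have
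$$\Psi'(0)=\frac c{\gamma+d},\qquad\Phi'(0)=\frac d{c+\lambda(1-\alpha)}=\frac\rho{\{c+\lambda(1-\alpha)\}^2}.$$
So $f'(0)=\kappa$ and $f(a)<\kappa a$.

Let $\kappa=1$. Then $d\psi'$ is the indicator of the interval with endpoints $d(q\pm1)$. Since $\int\mathbb P(Z\le t)\mathbb P(Z>t)\,dt=\pi^{-1/2}$, rescaling near the endpoints gives
$$\Psi'(0)-\Psi'(a)\sim\phi_Rd^{-2}\sqrt{a/\pi},\qquad\text{and likewise}\qquad\Phi'(0)-\Phi'(b)\sim\delta\phi_Hc^{-2}\sqrt{b/\pi}.$$
Integrate, compose, and use $cd=\rho$. ∎

We record a further consequence. Let $G,G'$ be centered jointly Gaussian and independent of $\varepsilon_1$, with variances $\sigma^2-a,\sigma^2-a'$ and covariance $\sigma^2-x$. Then
$$\omega^2-\mathbb E[\psi_a(\varepsilon_1+G)\psi_{a'}(\varepsilon_1+G')]=\sum_k\mathsf p_k\{1-(1-x/\sigma^2)^k\}\le\Psi(x).\tag{A.3}$$
For $x>\sigma^2$ we used $t^k\ge t$ on $[-1,0]$. The same bound holds for $\sqrt\delta(\eta_b-\beta_1^*)$, with $\Phi$ in place of $\Psi$ and $\sigma,\omega$ interchanged.

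### Approximation of the estimator

Let $z^0$ be an independent standard Gaussian vector. Set $\bar r^0=\varepsilon+\sigma z^0$ and $\bar w^{-1}=0$, and define the AMP iteration
$$\bar u^t=\psi(\bar r^t),\quad\bar h^t=c\beta^*+X^\top\bar u^t+c\bar w^{t-1},\quad\bar w^t=\eta(\bar h^t)-\beta^*,\quad\bar r^{t+1}=\varepsilon-X\bar w^t+d\bar u^t.$$

**Lemma A.1.** *For every $\nu>0$ there is $\iota>0$ such that, for each large fixed $t$, w.h.p. every $\beta$ with $F(\beta)\le\min F+\iota n$ satisfies $|\beta-\beta^*-\bar w^t|\le\nu$.*

*Proof.* By (A.1) and (2.1), in the limit $\bar h^t=c\beta_1^*+\mathcal H(\bar u^t)$ has the law of $H$, and $\bar r^{t+1}=\varepsilon_1-\mathcal G(\bar w^t)$ has the law of $R$. By (A.3), the numbers $x_t=\lim_n|\bar w^{t+1}-\bar w^t|^2/2$ satisfy $x_{t+1}\le f(x_t)$. So they tend to zero, as does $\lim_n|\bar u^{t+1}-\bar u^t|$. Therefore
$$\lim_t\lim_nF(\beta^*+\bar w^t)/n=F_*:=\mathbb E\ell(R-dU)+\delta\lambda\mathbb EP(\eta(H)).$$

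Fix a positive $s\ne\sigma$. Write the loss as in (1.2), restrict to $|u|\le2\omega$, and apply Gordon's inequality on the sphere $|w|=s$. Let $U_s$ be the nondecreasing function of $\varepsilon_1+sZ$ that has the law of $U$. In the auxiliary problem, take $u_i$ to be this function of $\varepsilon_i+sz_i'$. Then $|u|\to\omega$, and the terms involving the loss tend to
$$\mathbb E[U_s(\varepsilon_1+sZ)]-\mathbb E\ell^*(U)>\mathbb E[U(\varepsilon_1+sZ)]-\mathbb E\ell^*(U)=\mathbb E\ell(R-dU)+d\omega^2+c\sigma(s-\sigma).$$
The rearrangement inequality is strict here. Indeed, $\varepsilon_1$ is nondegenerate and $\psi$ is strictly increasing on an interval, so $U$ and $\varepsilon_1+sZ$ are not comonotone.

For the remaining terms use the subgradient inequality at $w=\eta(c\beta^*+\omega z)-\beta^*$. Uniformly on the sphere, it gives
$$-\omega\langle z,w\rangle+\frac\lambda n\sum_jP(\beta_j^*+w_j)\ge-d\omega^2+\delta\lambda\mathbb EP(\eta(H))-c\sigma(s-\sigma)-o_P(1).$$

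Add the two bounds. For each small $x>0$ there is thus $\iota>0$ such that w.h.p. $F>n(F_*+2\iota)$ on both spheres $|\beta-\beta^*|=\sigma\pm x$. For large $t$, the convex set $\{F\le n(F_*+2\iota)\}$ contains $\beta^*+\bar w^t$ and every $\beta$ in the statement. It therefore lies between the two spheres. By the parallelogram law its diameter is at most $4\sqrt{\sigma x}$. ∎

## B. Derivation and Analysis of the Screened Algorithm

We prove Theorem 3.1 in four steps.

**The starting point.** The function $\mathbb E[\beta_1^*\mid H=h]$ is real analytic. It cannot agree with $\eta$ on both half-lines $\pm h>\lambda\alpha$. Hence some Lipschitz $\varphi$ has $\delta\mathbb E\{\varphi(\eta(H))-\beta_1^*\}^2<\sigma^2$.

Smooth $\ell$ and $P$ by a narrow Gaussian kernel, and run a fixed number of gradient steps from zero. This makes the objective gap an arbitrarily small multiple of $n$. Apply $\varphi$ to the result to get $\beta^0$. By Lemma A.1 we can arrange that $\lim|\beta^0-\beta^*|^2=\sigma^2-a_0$ with $a_0>0$.

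Let $du^0$ be the correction for $X\beta^0$ in (A.1). It is a fixed linear combination of vectors already computed. By symmetry, each block contributes the fraction $1/K$ of it.

**The run without screening.** Let $\beta^k,r^k$ be the vectors after turn $k$, and put $w^k=\beta^k-\beta^*$. We claim that, in the limit,
$$r^k=\varepsilon_1-\mathcal G(w^k),\qquad|w^k|^2=\sigma^2-a_k.$$
Suppose this holds for $k-1$. Then $|u^k|^2\to\omega^2-b_k$. Since $\mathbb E\psi_a'(R_a)=c$, (A.1) gives $h=c\beta_1^*+\mathcal H(u^k)$ on the current block $B$. Thus $K|w_B^k|^2\to\sigma^2-e_k$. Since $\delta\mathbb E\eta_b'(H_b)=d$, the correction for $X_B\beta_B^k$ is $du^k/K$. Step 3 accounts for it, and the claim follows.

Let $\bar a_k$ be the schedule (3.1) started from $2\sigma^2$ instead of $a_0$. Apply (A.3) and its analogue for $\Phi$ block by block. Induction gives $\sigma^2-\lim\langle w^k,\bar w^t\rangle\le\bar a_k$ for $t\ge k$. Together with Lemma A.1, this yields
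$$|\beta^k-\widehat\beta|^2\le2\bar a_k-a_k+o_P(1),\qquad\lim|u^k-\bar u^t|^2\le2\Psi(\bar a_{k-1}).\tag{B.1}$$

**The schedule.** The recursion $e_k=f(K^{-1}\sum_{i=1}^Ke_{k-i})$ is monotone. From any positive start it stays positive and tends to zero. After a shift of the index, it can therefore be compared with any positive sequence that tends to zero and is eventually a supersolution or a subsolution.

If $\kappa<1$, then $e^{-\vartheta k/K}$ is a supersolution for $0<\vartheta<\theta_K$. If $\kappa=1$, substitute $\vartheta^2/k^2$. The right side minus the left side is $\vartheta^2\{K+1-\chi\vartheta+o(1)\}k^{-3}$. So both $a_k$ and $\bar a_k$ are asymptotic to $\{(K+1)/(\chi k)\}^2$. Taking $k=KM$ in (B.1) gives the stated errors.

**Screening.** Consider the unscreened run from the recording sweep onward. By (B.1), the change in $h_j$ since that sweep is asymptotically centered Gaussian with variance $O(M^{-3/2})$. Also $b_k=O(M^{-3/2})$. Hence, at each later turn, the coefficients outside $E$ have norm at most $\exp(-M^{3/2}/C_0)$ w.h.p., where $C_0$ does not depend on $M$.

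For a given $E$, each turn is a Lipschitz map of the stored vectors. The screened and unscreened runs thus differ by at most $\exp\{O(M)-M^{3/2}/C_0\}$, which does not affect the error bounds.

We have $\lim_M\lim_n\#E/n=\delta\mathbb P(|H|>\lambda\alpha-\zeta)$, and only $O(M^{3/4})$ passes read other columns. Finally, rounding the $O(n)$ stored numbers to $O(\log n)$ bits changes $E$ in $o_P(n)$ places and the output by $o_P(1)$. ∎

## C. Proof of the Lower Bound

We prove Theorem 4.1. Choose $g_0\le\sigma^2$ so small that $\bar b=\Psi(g_0)$ satisfies
$$\delta\big[\mathbb P\{\big||H|-\lambda\alpha\big|\le\bar b^{1/4}\}+\mathbb P\{|Z|\ge\bar b^{-1/4}\}\big]\le\rho-\rho'.\tag{C.1}$$

### C.1 A Leave-Block-Out Approximation

Split the rows into $K$ equal blocks $A$ and the columns into $K$ equal blocks $B$. Write $X_A,X_B$ for the corresponding submatrices. Write $X^A,X^B$ for $X$ with that submatrix replaced by an independent copy. Starting from $r^0=\varepsilon+\sigma z^0$, define recursively
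$$u^t=\psi(r^t),\qquad h^t(X)_B=c\beta_B^*+X_B^\top u^t(X^B),$$
$$w^t=\eta(h^t)-\beta^*,\qquad r^{t+1}(X)_A=\varepsilon_A-X_Aw^t(X^A).$$
Every replacement uses new randomness. Let $\Gamma$ consist of this randomness and $z^0$. This is a block form of the cavity iteration studied by Chen and Tang (2021).

Each submatrix multiplies a vector independent of it. By induction and (2.1), the empirical laws of $h_B^t$ and $r_A^t$ tend to those of $H$ and $R$. Also $|u^t|\to\omega$, $|w^t|\to\sigma$, and $n^{-1}\sum_j(w_j^t)^4$ converges. We reset $u^t$ to zero if $|u^t|>2\omega$. We reset $w^t$ to zero if this fourth-moment average exceeds twice its limit. W.h.p. no reset occurs.

**Lemma C.1.** *For every $\nu>0$ there are $N,K$ such that $|\beta^*+w^N(X)-\widehat\beta|\le\nu$ w.h.p.*

*Proof.* Each matrix $X'$ in the recursion differs from $X$ in at most $N+1$ blocks of each kind. Express products with $X'$ as products with $X$ and its copies, with suitable blocks of the vectors set to zero. Apply (A.1) jointly with the AMP iteration.

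The corrections vanish on the block being computed. For example, in computing $u^t(X'^B)$, any vector multiplied by a matrix that contributes to $X'_B$ is zero on $B$.

On an unreplaced block $B$, the limit of $h^t(X')-\bar h^t$ is therefore centered Gaussian with variance at most $\lim|u^t(X'^B)-\bar u^t|^2+O(N/K)$. The analogous statement holds for $r$. Replaced blocks contribute $O(N/K)$ to squared norms. By induction, $\lim|w^N-\bar w^N|^2=O(1/K)$ for fixed $N$. Now use Lemma A.1. ∎

Fix $N$ and $K$.

### C.2 Stages and Views

A *program* is a column algorithm that receives a *seed* in place of $y$. The seed contains $\beta^*,\varepsilon$ and all random numbers, and it is independent of $(X,\Gamma)$. A program makes $\lfloor Tn\rfloor$ reads, where $T>\delta$. Its first $p$ reads form an *idle sweep*, which visits the columns in order without changing the memory.

Let $D=D_n\to\infty$, and put
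$$L=2^D,\qquad m_0=2^L,\qquad m_{t+1}=2^{m_t}.$$
Since $S=o(n^2)$, we can let $D$ grow so slowly that $m_{N+1}\le\log n$ and $L(S+p)\le n^2/m_{N+1}$.

Divide the reads into $L$ equal *stages*, up to rounding. Stage $k$ ends at time $s_k=kT/L$ and reads a set $J_k$ of columns. Let $\Pi_k$ consist of the seed, the sets $J_1,\dots,J_k$, and the memory states at the ends of these stages. The *pattern* of column $j$ at stage $k$ is $\{l\le k:j\in J_l\}$.

For a nonempty $I\subset\{1,\dots,L\}$ put $J_I=\bigcup_{l\in I}J_l$. Define the *view*
$$\mathcal V_I=\sigma(\Pi_{\max I},X_{J_I}).$$

We will use the following observation twice. A program for $X$ is also a program for $X^A$ whose seed contains the original $X_A$: it restores those entries in every column it reads. Its views only become larger. The same applies to $X^B$.

### C.3 Three Lemmas

**Lemma C.2.** *Let $\mathcal L\subset\mathcal K$ be $\sigma$-fields, and let $G$ be a random matrix of $\mathcal L$-measurable size. Suppose that its conditional law given $\mathcal K$ is $\mathcal L$-measurable, with mean relative entropy at most $\xi_1n^2$ from the i.i.d. $N(0,1/n)$ law. Let $x$ be $\mathcal K$-measurable with $|x|\le C_0$. Let $V$ be spanned by the eigenvectors of $\mathbb E[xx^\top\mid\mathcal L]$ with eigenvalue above $\Lambda$, and let $x^\perp$ be the part of $x$ orthogonal to $V$.*

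*Then $\dim V\le C_0^2n/\Lambda$. For any random variable $\Omega$ with at most $e^{\xi_2n}$ values, there is a vector $z$, on an enlarged probability space, that is standard Gaussian conditionally on $(\mathcal K,G|_V,\Omega)$ and satisfies*
$$\mathbb E\big|Gx^\perp-|x^\perp|z\big|^2\le4\xi_1\Lambda+4C_0^2\xi_2.$$

*Proof.* The dimension bound follows by taking traces. The law of $G|_{V^\perp}$ given $(\mathcal K,G|_V)$ depends only on $(\mathcal L,G|_V)$. By the chain rule, its mean relative entropy is at most $\xi_1n^2$.

The transport inequality gives $G|_{V^\perp}=G'+\Delta$, where $G'$ has i.i.d. $N(0,1/n)$ entries given $(\mathcal K,G|_V)$ and $\mathbb E\|\Delta\|_F^2\le2\xi_1n$. The coupling uses only $\mathcal L$, $G$ and new randomness. So $\Delta$ and $x$ are independent given $\mathcal L$, and $\mathbb E|\Delta x^\perp|^2\le2\xi_1\Lambda$.

Write $G'x^\perp=|x^\perp|z'$ with $z'$ conditionally standard Gaussian. Conditioning also on $\Omega$ gives $z'$ mean relative entropy at most $\xi_2n$. A second use of the transport inequality gives $z$ with $\mathbb E|z-z'|^2\le2\xi_2$. ∎

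**Lemma C.3.** *Fix a stage $k$, a nonempty pattern $I$ and a set $A$ of rows. Let $C$ be a $\Pi_k$-measurable set of columns with pattern $I$, and put $G=X_{A,C}$. Let $\mathcal K$ be generated by $\Pi_k$, $\Gamma$ and the entries of $X$ outside $G$. Let $\mathcal L$ be generated by $\Pi_{\max I}$, $C$ and the entries of $X_{J_I}$ outside $G$. Then $G$ satisfies the hypothesis of Lemma C.2 with $\xi_1=1/m_{N+1}$.*

*Proof.* Fix the seed and one of the at most $2^{L(S+p)}$ values of $\Pi_k$. The event that this value occurs is an intersection of $k$ events. The $l$th says that stage $l$, started in its given state, reads exactly $J_l$ and ends in its given state. It depends only on $X_{J_l}$, even though the reads are adaptive. Only the events with $l\in I$ involve $G$.

The conditional law of $G$ is therefore the Gaussian law restricted to an $\mathcal L$-measurable set. If that set has Gaussian mass $\mathsf m$, the relative entropy is $\log(1/\mathsf m)$. Each value of $\Pi_k$ contributes at most one to $\mathbb E[1/\mathsf m]$. Jensen's inequality finishes the proof. ∎

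The last lemma controls the interaction of columns that share a stage. Assign to each column a set $I_j\subset\{1,\dots,L\}$ with $\#I_j\le D$. Write $j\sim j'$ if $I_j\cap I_{j'}\ne\emptyset$. Call the assignment and a vector $w$ *admissible* if $w_j=0$ whenever $I_j=\emptyset$, $|w|\le C_0$, and $n^{-1}\sum_{j'\sim j}w_{j'}^2\le L^{-1/3}$ for every $j$. With $\mathrm i=\sqrt{-1}$, put $Y_{ij}=\sum_{j'\sim j}X_{ij'}w_{j'}$ and
$$Q_i=\sum_j\Big(X_{ij}w_j+\mathrm i\tau_1\frac{w_j^2}n\Big)e^{-\mathrm i\tau_2Y_{ij}}-(Xw)_i-\mathrm i(\tau_1-\tau_2)|w|^2.$$

**Lemma C.4.** *For fixed real $\tau_1,\tau_2$, the supremum of $n^{-1}\sum_i|Q_i|$ over admissible pairs tends to zero in probability.*

*Proof.* First fix the pair. Let $x$ be $\sqrt n$ times row $i$. Put $\Upsilon(t)=e^{-\mathrm i\tau_2t}-1$ and $\mathsf F_j(x)=w_j\Upsilon(Y_{ij})/\sqrt n$. Then
$$Q_i=x^\top\mathsf F-\operatorname{div}\mathsf F+\mathrm i(\tau_1-\tau_2)\,n^{-1}\sum_jw_j^2\Upsilon(Y_{ij}).$$
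Treat the real and imaginary parts of $\mathsf F$ separately. Their Jacobians have Frobenius norm $O(L^{-1/6})$ everywhere.

Take $t=\pm c_1L^{1/6}$ with a small constant $c_1$. Then $x\mapsto x-t\mathsf F(x)$ is a diffeomorphism. Change variables, and use $\log\det(\mathrm{Id}-\mathsf M)\ge-\operatorname{tr}\mathsf M-\|\mathsf M\|_F^2$ for $\|\mathsf M\|_F\le1/2$. This gives
$$\mathbb E\exp\{t(x^\top\mathsf F-\operatorname{div}\mathsf F)-t^2\|\mathsf F\|_2^2/2\}=O(1).$$
Each $Y_{ij}$ is centered Gaussian with variance at most $L^{-1/3}$, and $|\Upsilon(Y_{ij})|\le|\tau_2Y_{ij}|$. Jensen's inequality with weights proportional to $w_j^2$ bounds $\mathbb E\exp(t^2\|\mathsf F\|_2^2/2)$. It likewise bounds the exponential moment of the last term of $Q_i$. By Cauchy–Schwarz, $\mathbb E\exp(c_2L^{1/6}|Q_i|)=O(1)$ for some $c_2>0$. The rows are independent, so
$$\mathbb P\Big(n^{-1}\sum_i|Q_i|>L^{-1/12}\Big)\le\exp\{O(n)-c_2nL^{1/12}\}.$$

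Group the sum defining $Q_i$ by the value of $I_j$. This shows that $n^{-1}\sum_i|Q_i|$ is $O((L+1)^D)$-Lipschitz in $w$ when $\|X\|$ is bounded. For each assignment take a net of the admissible vectors with mesh $(L+1)^{-2D}$. There are $\exp\{O(nD^2)\}$ pairs in all, and $D^2=o(L^{1/12})$. A union bound completes the proof. ∎

### C.4 The Induction

Fix $t\le N$ and put $\xi=1/m_{t+1}$. Split each column block into deterministic *cells* of size between $n/(4m_t)$ and $n/(2m_t)$.

Consider a stage $k$ that ends after the idle sweep. For each cell and each $I\subset\{1,\dots,k\}$ with $1\le\#I\le D$, the columns of that cell with pattern $I$ form a *piece* $C$. There are $O(m_t^2)$ pieces. They cover all but $Tn/D=o(n)$ columns.

We prove the following statements for every sequence of programs.

**(P$_t$)** For each $I$ with $1\le\#I\le D$, let $\mathcal Z_I$ be a $\mathcal V_I$-measurable list of at most $e^{n/m_t}$ vectors. Then, uniformly in $I$,
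$$\operatorname{dist}^2(u^t(X),\mathcal Z_I)\ge b(s_{\max I})-o_P(1).$$

**(Q$_t$)** For each such stage $k$, let $v^k$ be $\Pi_k$-measurable with $|v^k|=O(1)$. For each piece $C$, with pattern $I$, let $V_C\subset\mathbb R^C$ be a subspace of dimension $O(\xi^{1/2}n)$ determined by $\mathcal V_I$ and $C$. Then, uniformly in $k$,
$$\sum_C\operatorname{dist}^2(w^t(X)_C-v_C^k,V_C)\ge g(s_k)-o_P(1).$$

Here "uniformly" means that the largest deficit is $o_P(1)$.

Both induction steps argue by contradiction, in the same way. Suppose a statement fails by a fixed margin with probability bounded below along a subsequence. First intersect the failure event with events of probability tending to one, on which $\|X\|$ is bounded and the countably many $o_P(1)$ estimates already established hold with deterministic errors. Then choose one of the at most $2^L$ indices $I$ or $k$. We obtain a deterministic index and a *failure event* $\mathcal E$ with $\mathbb P(\mathcal E)\ge m_0^{-2}$. Along a further subsequence, the time of that index tends to some $s$.

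Call an error *negligible* if its mean is $O(\xi^a)$ for some $a>0$. Since $\xi=2^{-m_t}$, negligible errors remain $o(1)$ after summing over pieces and conditioning on $\mathcal E$.

**Base cases.** Let $z$ be standard Gaussian and independent of $\mathcal V_I$. Given the view, for each list vector $v$ the function $|\psi(\varepsilon+\sigma z)-v|$ is $O(n^{-1/2})$-Lipschitz in $z$ for the Euclidean norm. Its mean square is at least $\Psi(\sigma^2)-o_P(1)$, uniformly in $v$. Gaussian concentration and a union bound over $e^{o(n)}$ vectors prove (P$_0$), because $b\le\Psi(\sigma^2)$.

The same argument, block by block, proves (P$_t$) for patterns that end within the idle sweep. There $J_I$ is a deterministic set of $o(n)$ columns. Removing its contribution gives $r_A^t=\varepsilon_A+\sigma z+o_P(1)$ with $z$ independent of the view.

**(P$_t$) implies (Q$_t$).** Fix a stage $k$ and a piece $C\subset B$ with pattern $I$. Apply Lemma C.3 with all the rows.

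Approximate an orthonormal basis matrix of $V_C$ within operator norm $\xi$, using a net of at most $\exp(\xi^{2/5}n^2)$ matrices. The approximation is a function of $\mathcal L$ and $X_C$. Add it to both $\mathcal L$ and $\mathcal K$. The hypothesis of Lemma C.2 is preserved, with $\xi_1=2\xi^{2/5}$. Use that lemma with
$$G=X_C^\top,\qquad x=u^t(X^B),\qquad\Lambda=\xi^{-1/5},$$
and put $\mathsf b_C=|x^\perp|^2$.

The subspace $V$ of Lemma C.2 is determined by $\mathcal V_I$ and $C$, and has dimension $O(\xi^{1/5}n)$. Take a $\xi$-net of its ball of radius $2\omega$. Form the union of these nets over all $k$ and all possible subsets $C$ of the cell. The result is a $\mathcal V_I$-measurable list of at most $e^{n/m_t}$ vectors. This union accounts for the dependence of $C$ on the program's later choices.

Apply (P$_t$) to the program for $X^B$. For any sequence of cells it gives
$$\mathsf b_C\ge b(s_{\max I})-o_P(1),\tag{C.2}$$
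uniformly in $k$ and $I$. By Markov's inequality, w.h.p. this holds in all but a vanishing fraction of the cells.

Now let $\mathcal E$ be a failure event, at stage $k$. The projection of $w_C^t$ on $v_C^k+V_C$ is determined, up to a negligible error, by $\mathcal K$ and $O(\xi^{2/5}n)$ bits of rounded coefficients. Let $v_C$ be this approximation plus $\beta_C^*$. Let $\Omega$ consist of those bits and $1_{\mathcal E}$. Lemma C.2 gives
$$h_C^t=\mu_C+\sqrt{\mathsf b_C}\,z_C+\text{negligible},\qquad\mu_C=c\beta_C^*+X_C^\top(x-x^\perp),$$
where $z_C$ is standard Gaussian given $(C,\mu_C,\mathsf b_C,v_C,1_{\mathcal E})$.

Condition on $\mathcal E$ and choose a column uniformly at random. Let $\mathsf x=s_k-s_{\max I}$ be its age. Along a subsequence we obtain limit variables with
$$H=\mu+\sqrt{\mathsf b}\,Z,\qquad Z\text{ independent of }(\mu,\mathsf b,\mathsf x,v),\qquad\mathsf b\ge b(s-\mathsf x).$$
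The last inequality comes from (C.2). Each stage reads at most $\lceil Tn/L\rceil$ columns, so $\delta\,\mathbb P(\mathsf x\in dx)\le dx$.

Split the Gaussian term and absorb its excess variance into $\mu$. Then
$$H=H'+\sqrt{b(s)}\,Z_2,\qquad H'=\mu+\sqrt{b(s-\mathsf x)-b(s)}\,Z_1,$$
where $Z_1,Z_2$ are independent standard Gaussians, independent of $(\mu,\mathsf x,v)$. Dividing characteristic functions shows that $H'$ has the law of $H_{b(s)}$. Put $\varpi=\mathbb P(|H|>\lambda\alpha\mid\mu,\mathsf x)$. Then
$$\begin{aligned}\delta\mathbb E\{\eta(H)-v\}^2&=\Phi(b(s))+\delta\mathbb E\{\eta_{b(s)}(H')-v\}^2\\&\ge\Phi(b(s))+\frac{\Phi'(0)}\rho\,\delta\mathbb E\big[\{b(s-\mathsf x)-b(s)\}\varpi^2\big].\end{aligned}\tag{C.3}$$
The inequality is conditional Cauchy–Schwarz against $Z_1$, followed by integration by parts.

The quantity $\mathbb E[\varpi(1-\varpi)]$ is at most the probability that $|H|$ and $|\mu|$ lie on different sides of $\lambda\alpha$. Since $\delta\mathbb E\varpi=\rho$, (C.1) gives $\delta\mathbb E\varpi^2\ge\rho'$. Thus the measure $\delta\mathbb E[\varpi^2;\mathsf x\in dx]$ has density at most one and mass at least $\rho'$.

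The function $b(s-x)-b(s)$ is nonnegative and nondecreasing in $x$. Hence (C.3) is at least the right side of (4.1), and so at least $g(s)$. By Fatou's lemma this contradicts failure on $\mathcal E$.

**(Q$_t$) implies (P$_{t+1}$).** Fix a row block $A$ and put $w=w^t(X^A)$. For each stage and each piece $C$, use Lemmas C.3 and C.2 with
$$G=X_{A,C},\qquad x=w_C,\qquad\Lambda=\xi^{-1/2}.$$
Call the resulting subspace $V_C$. Let $\mathcal K_C$ be generated by $\mathcal K$ and $G|_{V_C}$. Apply (Q$_t$) to the program for $X^A$, with $v^k=0$. Uniformly in $k$, it gives $\sum_C|w_C^\perp|^2\ge g(s_k)-o_P(1)$.

Let $\mathcal E$ be a failure event for a pattern $I_0$, and put $k=\max I_0$. By the base case, stage $k$ ends after the idle sweep. Let $v$ be the list vector nearest to $u^{t+1}$. We may assume $|v|\le2\omega$.

Keep only the pieces disjoint from $J_{I_0}$. Let $w^\perp$ equal $w_C^\perp$ on these pieces and zero elsewhere. Whenever $\#I\le D$, the fourth-moment bound gives
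$$|w^\perp_{J_I}|^2\le|w_{J_I}|^2=O(\sqrt{D/L}).\tag{C.4}$$
The first inequality holds because each piece is inside $J_I$ or disjoint from it.

Let $\mathsf a$ be $|w^\perp|^2$ rounded to a multiple of $\xi$. By (C.4), we have $g(s)-o(1)\le\mathsf a\le\sigma^2+o(1)$ on $\mathcal E$. Also, $w^\perp$ is admissible when the kept columns are assigned their patterns and the others the empty set.

Put $r=r_A^{t+1}$, $\Xi=X_Aw^\perp$ and $\Xi_C=X_{A,C}w_C^\perp$. For rational $\tau_1,\dots,\tau_4$ put
$$\Theta_i=\tau_1r_i+\tau_2\Xi_i+\tau_3v_i+\tau_4\mathsf a.$$
We show that $\Xi$ is conditionally Gaussian in the limit, by Stein's method with local dependence (compare Chen and Shao, 2004).

Let $\Omega$ consist of the list index of $v$, the value $\mathsf a$ and $1_{\mathcal E}$. It has at most $e^{2\xi n}$ values. For a kept piece $C$ with pattern $I$, put $Y_C=X_{A,J_I}w^\perp_{J_I}$. The following vectors are determined by $(\mathcal K_C,\Omega)$:

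- $v$, because $C$ is disjoint from $J_{I_0}$;
- $r+\Xi_C$, because $w$ does not depend on $X_A$;
- $\Xi-Y_C$, because a piece $C'$ outside $J_I$ has a pattern disjoint from $I$, so that, given $\Pi_k$, the subspace $V_{C'}$ depends only on columns outside $C$.

Thus $\Theta-\tau_2Y_C$ equals $-\tau_1\Xi_C$ plus a vector determined by $(\mathcal K_C,\Omega)$. By Lemma C.2, we can replace $\Xi_C$ by $|w_C^\perp|z$ at a negligible cost. Gaussian integration by parts then shows that
$$\mathbb E\Big[1_{\mathcal E}\,\frac1n\sum_{i\in A}\big(\Xi_{C,i}+\mathrm i\tau_1|w_C^\perp|^2\big)e^{\mathrm i\Theta_i-\mathrm i\tau_2Y_{C,i}}\Big]$$
is negligible. Sum over the kept pieces and use Lemma C.4. We obtain
$$\mathbb E\Big[\frac1n\sum_{i\in A}\{\Xi_i+\mathrm i(\tau_1-\tau_2)\mathsf a\}e^{\mathrm i\Theta_i}\,\Big|\,\mathcal E\Big]\to0.\tag{C.5}$$

Condition on $\mathcal E$ and choose $i$ uniformly in $A$. Take a subsequential limit $(R,\Xi,v,\mathsf a)$ of $(r_i,\Xi_i,v_i,\mathsf a)$. Second moments are bounded, so (C.5) passes to the limit, and then to all real $\tau_1,\dots,\tau_4$. By uniqueness of Fourier transforms,
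$$\mathbb E\big[(\Xi-\mathrm i\tau\mathsf a)e^{\mathrm i\tau\Xi}\mid R+\Xi,v,\mathsf a\big]=0\qquad\text{for every real }\tau.$$
The conditional characteristic function of $\Xi$ therefore solves $\varphi'(\tau)=-\tau\mathsf a\varphi(\tau)$. So $\Xi$ is $N(0,\mathsf a)$ given $(R+\Xi,v,\mathsf a)$.

Since $\mathsf a\ge g(s)$, we can write $R=R'+\sqrt{g(s)}\,Z$ with $Z$ independent of $(R',v)$. Dividing characteristic functions shows that $R'$ has the law of $R_{g(s)}$. Hence
$$\mathbb E\{\psi(R)-v\}^2\ge\Psi(g(s))=b(s).$$
Average over the $K$ row blocks and apply Fatou's lemma. This contradicts failure on $\mathcal E$ and completes the induction.

### C.5 Conclusion

Given a column algorithm with at most $Tn$ reads, build a program with time budget $T+3\delta$. After the idle sweep, it uses one more sweep and $O(n\log n)$ bits to compute $X\beta^*$, w.h.p. within $n^{-2}$ in each coordinate. Adding $\varepsilon$ gives a vector $y'$. It then runs the algorithm with response $y'$.

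The error density has bounded variation, so the laws of $(X,y')$ and $(X,y)$ differ by $o(1)$ in total variation. By Lemma A.1, the minimizers for $y'$ and for $y$ are within $o_P(1)$ of each other. It therefore suffices to bound the error of the program's output $\widetilde\beta$.

Apply (Q$_N$) at the last stage with $V_C=\{0\}$. For $v^L$ take the projection of $\widetilde\beta-\beta^*$ on a fixed ball containing $w^N$. This gives
$$|\widetilde\beta-\beta^*-w^N|^2\ge g(T+3\delta)-o_P(1).$$
The bound does not depend on $N$ or $K$. Lemma C.1 now proves Theorem 4.1. ∎
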